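# Limit Sets of Online BP Training with Dynamic and Diminishing Learning Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— For convex error functions, online backpropagation (BP) with the dynamic learning rate of Zhang, Xu, Huang, and Wang drives the error to its minimum, and the limit points of the weights form a continuum. Convergence of the weights was obtained by assuming this continuum to be countable. This paper asks which continua actually occur. The answer depends only on the affine codimension of the continuum, the order of smoothness $r>1$ of the error functions, and the decay of the learning rate $\eta_m$. For nonincreasing rates, a continuum with more than one point: 1) never occurs in codimension zero; 2) occurs in codimension one if and only if $\sum\eta_m^{r+1}=\infty$; and 3) occurs in higher codimension if and only if $\sum\eta_m^{\min\{r,2\}+1}=\infty$. The same classification holds for the dynamic rate in terms of its offsets, except in codimension one with $r>2$, where an example shows that it fails.**

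***Index Terms*— Dynamic learning rate, incremental gradient method, limit set, online BP training, strong convergence.**

## I. Introduction

Online backpropagation (BP) changes the weights after every training example. With the examples taken cyclically, it is the incremental gradient method for a finite sum. Convergence of the weights is more delicate than convergence of the error, because the individual gradients need not vanish at a minimizer and can keep moving the weights along the set of minimizers.

For convex sums with bounded gradients, the weights converge if the learning rates are square summable but not summable [2], [3]. Nonconvex results rely on conditions on the stationary set [4] or on a Kurdyka–Łojasiewicz inequality [5]. Zhang *et al.* [1] introduced a dynamic learning rate that is deliberately not square summable. They showed that the set $W$ of limit points of the weights is a compact connected set of minimizers. To conclude that $W$ is one point, they assumed that it is countable [1, Assumption 3]. That assumption concerns the trajectory and cannot be checked beforehand.

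The closest positive result is the analysis of Mishchenko *et al.* [6]. For Lipschitz gradients it bounds the error of one cycle by $O(\eta_m^3)$, from which convergence under summable cubes follows readily. The closest negative result is due to Cominetti *et al.* [7]. They showed that under-relaxed cyclic projections onto three convex sets in $R^3$ can oscillate along a segment when the relaxation parameters are suitably chosen. Nonconvergence is also known for other methods on smooth convex functions [8], for nonconvex subgradient descent [9], and for a mini-batch method with convex summands [10]. These works do not determine which limit sets are possible under a given learning rate.

This paper does so, and finds a dependence on codimension. Smoothness of every order restricts limit sets that span a hyperplane. In particular, infinitely smooth problems in the plane converge under every rate $m^{-\kappa}$, $0<\kappa\le1$. In codimension two, smoothness beyond a Lipschitz gradient gives no further restriction. Whenever a continuum is not excluded, one problem with two examples produces it from every initial point.

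Section II sets up the problem. Section III states the results and Section IV proves them. Section V gives an example separating the two learning rates, and Section VI concludes.

## II. Online BP Training and Admissible Learning Rates

A *problem* is a family $E_0,\ldots,E_{J-1}$ of individual error functions on $R^N$, with sum $E$, that satisfies the first two assumptions of [1].

*Assumption 1:* $E(w)\to\infty$ as $\|w\|\to\infty$.

*Assumption 2:* Each $E_j$ is convex and continuously differentiable, with bounded gradient.

Write $E^*=\min E$, let $\Omega^*$ be the set of minimizers, and put $C_E=\sum_j\sup\|\nabla E_j\|$. Let $r=l+\alpha$ with an integer $l\ge1$ and $0<\alpha\le1$. A problem is of *class $r$* if the $l$th derivatives of each $E_j$ are $\alpha$-Hölder on compact sets. Thus class 2 means locally Lipschitz gradients. Class $\infty$ means $C^\infty$.

A *run* is a sequence

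$$w^{mJ+j+1}=w^{mJ+j}-\eta_m\nabla E_j(w^{mJ+j}),\qquad 0\le j<J,\quad m\ge0.\tag{1}$$

Put $w_m=w^{mJ}$ and $e_m=E(w_m)-E^*$. The *limit set* $W$ is the set of limit points of $\{w_m\}$. The *dynamic learning rate* of [1] is

$$\eta_m=\beta_m\frac{E(w_m)-E_m^{lev}}{C^2},\qquad0<\underline\beta\le\beta_m\le\overline\beta<2,\quad C\ge C_E,\tag{2}$$

$$E_m^{lev}=\min_{1\le t\le mJ}E(w^t)-\delta_m,\tag{3}$$

with $E_0^{lev}=E(w^0)-\delta_0$. The *diminishing learning rate* is $\eta_m=\delta_m$. Throughout, the offsets $\delta_m$ are fixed and satisfy

$$\delta_m>0,\qquad\delta_m\to0,\qquad\sum\delta_m=\infty.\tag{4}$$

This is weaker than the requirement $\sum\delta_m^2=\infty$ of [1].

*Definition 1:* A run is *$n$-admissible* if $\|w^0\|\le n$ and, for some $C\in[1/n,n]$ with $C\ge C_E$,

$$\frac{\delta_m}{n}\le\eta_m\le n\delta_m+\Big(2-\frac1n\Big)\frac{e_m}{C^2}\qquad\text{for all }m.\tag{5}$$

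It is *admissible* if this holds for some positive integer $n$, and hence for all larger ones.

Both learning rates give admissible runs. For the dynamic rate this follows from $\delta_m\le E(w_m)-E_m^{lev}\le e_m+\delta_m$.

A *continuum* is a nonempty compact connected set $K\subset R^N$. Its codimension, $\operatorname{codim}K$, is that of its affine hull. The distance from $w$ to a set $S$ is $\rho(w,S)$. For finite $r$, condition $(D_r)$ is

$$\sum_m\delta_m^{r+1}=\infty.$$

Condition $(D_\infty)$ means that $(D_r)$ holds for all finite $r$.

*Remark 1:* We work with general sums, as in [1, Remark 2]. The unregularized error of a network with a trainable hidden layer does not satisfy Assumption 1, since it is independent of the hidden weights when the output weights vanish. No claim is made about such nonconvex errors.

## III. Limit Set Results

The first two theorems give obstructions, and the third gives constructions.

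*Theorem 1:* For every admissible run:

1) $W$ is a continuum in $\Omega^*$ with $\operatorname{codim}W\ge1$;
2) if the problem is of class $r\in(1,2]$ and $\sum\delta_m^{r+1}<\infty$, then the weights converge.

*Remark 2:* For $r=2$ and a preset rate, part 2) is essentially contained in the estimates of [6]. For the offsets $\delta_m=m^{-1/2}$ used in the experiments of [1], it removes the countability assumption whenever the gradients are Hölder continuous.

The next theorem applies when the errors $O(\eta_m^3)$ are no longer summable.

*Theorem 2:* Let the problem be of class $r\in[2,\infty)$, and let an admissible run satisfy

$$\sum|\eta_{m+1}-\eta_m|<\infty,\qquad\sum\eta_m^{r+1}<\infty.$$

Then either the weights converge or $\operatorname{codim}W\ge2$. In particular, they converge if $N=2$.

*Theorem 3:* Let $K\subset R^N$ be a continuum and $1<r\le\infty$.

1) If $\operatorname{codim}K\ge1$ and $(D_r)$ holds, there is a problem of class $r$ with $J=2$ for which every admissible run has $W=K$.
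2) If $\operatorname{codim}K\ge2$ and $(D_2)$ holds, there is such a problem of class $\infty$.

In both cases the averages $t^{-1}\sum_{s<t}w^s$ also have limit set $K$.

*Remark 3:* In [7] the learning rate is adapted to the example. Here the offsets are prescribed and need not be monotone, and one problem serves all initial points and all gains $\beta_m$. Theorems 1 and 3 hold, with the same proofs, if the examples are permuted arbitrarily in each cycle.

These results combine into the following classification.

*Theorem 4:* Let $1<r\le\infty$, and let $K$ be a continuum with more than one point. Consider either

- the diminishing rate with nonincreasing $\delta_m$, or
- the dynamic rate, provided that $r\le2$ or $\operatorname{codim}K\ne1$.

Then $K$ is the limit set of a run on some problem of class $r$ if and only if

$$\operatorname{codim}K=1\text{ and }(D_r)\text{ holds},\qquad\text{or}\qquad\operatorname{codim}K\ge2\text{ and }(D_{\min\{r,2\}})\text{ holds}.$$

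## IV. Proof of the Main Results

### A. Proof of Theorem 1

*Lemma 1 ([2, Lemma 2.1], [1, Lemma 1]):* Every run satisfies, for all $x\in R^N$,

$$\|w_{m+1}-x\|^2\le\|w_m-x\|^2-2\eta_m(E(w_m)-E(x))+C_E^2\eta_m^2.$$

For an $n$-admissible run, (5) then gives

$$\|w_{m+1}-x\|^2\le\|w_m-x\|^2-\eta_m\Big(\frac{e_m}{n}-2(E(x)-E^*)-n^3\delta_m\Big).\tag{6}$$

The next lemma is a version of [1, Theorem 2] that is uniform over problems.

*Lemma 2:* Given $n$ and $\varepsilon,a>0$, put $\gamma=\min\{a/(4n),\varepsilon/n\}$. There is a $T$, depending only on $n,\varepsilon,a$ and $\{\delta_m\}$, with the following property. Let $S$ be a nonempty compact convex subset of $\{\|w\|\le n\}$. Let a problem satisfy $E-E^*\le\gamma$ on $S$ and $E-E^*\ge a$ on $\{\rho(w,S)=\varepsilon\}$. Then every $n$-admissible run has $\rho(w^t,S)\le21\varepsilon$ for $t\ge TJ$.

*Proof:* By convexity, $E-E^*\ge a$ wherever $\rho(w,S)\ge\varepsilon$. Put $d_m=\rho(w_m,S)$. Cycle $m$ moves the weights by at most $C\eta_m$, and $e_m\le Cd_m+\gamma$. Hence

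$$\rho(w^{mJ+j},S)\le3d_m+n^2\delta_m+2\varepsilon,\qquad0\le j\le J.\tag{7}$$

Choose $m_0$ such that $n^2\delta_m\le\varepsilon$ and $n^3\delta_m\le a/(4n)$ for $m\ge m_0$. Since $d_0\le2n$, (7) bounds $d_{m_0}$ in terms of the stated data.

If $m\ge m_0$ and $d_m\ge\varepsilon$, then (6) at the point of $S$ nearest to $w_m$ gives

$$d_{m+1}^2\le d_m^2-a\delta_m/(4n^2).$$

By (4), some $d_m$ with $m_0\le m\le T$ is below $\varepsilon$, where $T$ depends only on the stated data. From then on $d_m\le6\varepsilon$, by this inequality and (7). One more use of (7) finishes the proof. ∎

Taking $S=\Omega^*$, $n$ large, and $\varepsilon$ arbitrary, we find that every admissible run satisfies

$$\rho(w^t,\Omega^*)\to0,\qquad e_m\to0,\qquad\eta_m\to0.\tag{8}$$

*Proof of Theorem 1:* By (8) the run is bounded and its increments vanish, so $W$ is a continuum in $\Omega^*$. Fix $x\in\Omega^*$ and put

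$$D_j(w)=E_j(w)-E_j(x)-\langle\nabla E_j(x),w-x\rangle.$$

These functions are convex and nonnegative. Their sum is $E-E^*$, so they all vanish on $\Omega^*$.

In cycle $m$ write $\eta=\eta_m$, $v_j=w^{mJ+j}$, and $g_j=\nabla D_j(v_j)$, so that $\|g_j\|\le2C$. Following [6], compare $v_j$ with $x_j=x-\eta\sum_{i<j}\nabla E_i(x)$. We have $x_0=x_J=x$ and $v_{j+1}-x_{j+1}=v_j-x_j-\eta g_j$. Thus

$$\|w_{m+1}-x\|^2-\|w_m-x\|^2=\sum_j\big(\eta^2\|g_j\|^2-2\eta\langle g_j,v_j-x_j\rangle\big).\tag{9}$$

1) If $\Omega^*$ has empty interior, it lies in a hyperplane. Otherwise let $\Omega^*$ contain the closed ball of radius $2s$ about $x$, and let $C\eta\le s$. If $g_j\ne0$, then $D_j$ vanishes at $x_j+sg_j/\|g_j\|$. Convexity gives $\langle g_j,v_j-x_j\rangle\ge s\|g_j\|$, so (9) is nonpositive. Hence $\|w_m-x\|$ converges for every interior point $x$. Two distinct points cannot be equidistant from every point of an open set, so $W$ is one point.

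2) Hölder continuity of the gradients gives $D_j(x_j)=O(\eta^r)$ and

$$0\le D_j(v_j-\eta g_j)\le D_j(v_j)-\eta\|g_j\|^2+O(\eta^r).$$

Also $\langle g_j,v_j-x_j\rangle\ge D_j(v_j)-D_j(x_j)$. So (9) is at most $O(\eta_m^{r+1})$.

If $e_m\ge n^4\delta_m$, then (9) is nonpositive by (6). Otherwise $\eta_m=O(\delta_m)$ by (5). The positive increments of $\|w_m-x\|^2$ are therefore summable, and this sequence converges. Taking $x\in W$ proves the claim. ∎

### B. Proof of Theorem 2

We use the following standard facts on semialgebraic functions [11].

- The minimum and the smallest minimizer of a polynomial over a compact interval are semialgebraic functions of the coefficients and endpoints.
- Near $0^+$, a semialgebraic function of $\eta$ has a monotone derivative. Thus it is Lipschitz there if it is $O(\eta)$.
- Near $0^+$, such a function either vanishes identically or is asymptotic to $c\eta^q$ with $c\neq0$.
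- Only finitely many exponents $q$ occur in one semialgebraic family. Indeed, each member $\psi$ satisfies a nontrivial equation $Q(\eta,\psi)=0$ of bounded degree, two of whose monomials must have the same order.

Suppose that $W$ has more than one point and codimension one. Choose coordinates $w=(z,y)\in R^{N-1}\times R$ in which $W$ spans $\{y=0\}$. Let $U\subset R^{N-1}$ be the relative interior of the convex hull of $W$. The functions $D_j$ vanish on $U\times\{0\}$, so

$$y\,\partial_yD_j(z,y)\ge0\qquad(z\in U).\tag{10}$$

Note also that $\sum_j\nabla E_j(v_j)=\sum_j\nabla D_j(v_j)$ for any points $v_j$. Below, $\eta$ is sufficiently small.

*Step 1: A reference cycle.* Fix $z_0\in U$. A cycle with rate $\eta$ started at $(z_0,\pm C\eta)$ stays over $U$ and does not cross $\{y=0\}$. By (10) and continuity, some starting point $(z_0,y)$ with $|y|\le C\eta$ gives a cycle along which the $y$-components of the gradients sum to zero.

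Let $p_j$ be the Taylor polynomial of degree $l$ of $E_j$ at $(z_0,0)$. At distance $O(\eta)$ from that point, $p_j-E_j=O(\eta^r)$ and $\nabla p_j-\nabla E_j=O(\eta^{r-1})$. The polynomial cycle

$$x_0=(z_0,y),\qquad x_{j+1}=x_j-\eta\nabla p_j(x_j)$$

therefore stays within $O(\eta^r)$ of the true cycle with the same start. Choose $y$ as the smallest minimizer of $(\sum_j\partial_yp_j(x_j))^2$ on $|y|\le C\eta$. Then the $x_j$ are semialgebraic in $\eta$, and

$$V=(V_z,V_y):=\sum_j\nabla E_j(x_j)\quad\text{satisfies}\quad V_y=O(\eta^{r-1}).\tag{11}$$

Put $\sigma_j=x_j-x_0$, so that $\|\sigma_j\|\le2C\eta$. Define the convex function

$$G_\eta(w)=\sum_j\big[E_j(w+\sigma_j)-E_j(x_j)\big].$$

It satisfies $G_\eta(x_0)=0$ and $\nabla G_\eta(x_0)=V$.

*Step 2: The profile of $G_\eta$.* Up to a constant, $G_\eta$ equals $\sum_jD_j(\cdot+\sigma_j)$. So $\Phi_\eta(z)=\inf_yG_\eta(z,y)$ is finite and convex on $R^{N-1}$. For fixed $z\in U$ and small $\eta$, (10) shows that the infimum is attained in $|y|\le2C\eta$.

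In $G_\eta(z,y)$, replace $E_j(w+\sigma_j)$ using the Taylor polynomial of $E_j$ at $(z,0)$, and replace $E_j(x_j)$ by $p_j(x_j)$. Minimizing over $|y|\le2C\eta$ gives a semialgebraic minimum $\psi_z(\eta)$ and smallest minimizer $y_z(\eta)$, with

$$\Phi_\eta(z)=\psi_z(\eta)+O(\eta^r),\qquad G_\eta(z,y_z(\eta))=\psi_z(\eta)+O(\eta^r).\tag{12}$$

The constants may depend on $z$. Each $y_z$ is Lipschitz near $0^+$.

The $\psi_z$ belong to one semialgebraic family, parametrized by Taylor coefficients. Let $q$ be the smallest among $r$ and the finitely many exponents of the $\psi_z$, $z\in U$. Then $\Phi_\eta(z)=O(\eta^q)$ for each $z\in U$.

By convexity and (11), for each $z\in U$,

$$\Phi_\eta(z)\ge\langle V_z,z-z_0\rangle-O(\eta^r).$$

Apply this at $z_0$, where $\Phi_\eta\le0$, and at the vertices of a small cube about $z_0$. We obtain

$$\Phi_\eta(z_0)=O(\eta^r),\qquad V=O(\eta^{q-1}).\tag{13}$$

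Moreover, $\Phi_\eta\le O(\eta^q)$ on the cube. By convexity and (13), $\Phi_\eta\ge-O(\eta^q)$ uniformly on every bounded set.

*Step 3: The run descends on $G_\eta$.* Write $\eta=\eta_m$ and $v_j=w^{mJ+j}$, and put $\Delta_j=v_J+\sigma_j-v_j$. Let $L\ge1$ be a Lipschitz constant of the gradients on a sufficiently large ball. Smoothness and convexity give, for every $x$,

$$\langle\nabla E_j(v_j),v_J-x\rangle\ge E_j(v_J+\sigma_j)-E_j(x+\sigma_j)-\tfrac L2\|\Delta_j\|^2.$$

Summing, and using $v_J-v_0=-\eta\sum_j\nabla E_j(v_j)$, we get

$$\|v_J-x\|^2\le\|v_0-x\|^2-\|v_J-v_0\|^2-2\eta\big(G_\eta(v_J)-G_\eta(x)\big)+L\eta\sum_j\|\Delta_j\|^2.\tag{14}$$

Put $B=G_\eta(v_J)-\langle V,v_J-x_0\rangle$. This is the sum of the nonnegative quantities

$$E_j(v_J+\sigma_j)-E_j(x_j)-\langle\nabla E_j(x_j),v_J+\sigma_j-x_j\rangle.$$

The standard inequality for smooth convex functions [6, eq. (3)] gives $\|\nabla E_j(v_J+\sigma_j)-\nabla E_j(x_j)\|^2\le2LB$. Its proof uses one gradient step of length at most $2C$, so the local constant $L$ suffices.

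Now

$$\Delta_j=v_J-v_0+\eta\sum_{i<j}\big(\nabla E_i(v_i)-\nabla p_i(x_i)\big),$$

and the $i$th summand has norm at most $L\|\Delta_i\|+\sqrt{2LB}+O(\eta^{r-1})$. Therefore

$$\sum_j\|\Delta_j\|^2=O\big(\|v_J-v_0\|^2+\eta^2B+\eta^{2r}\big).$$

By (13), $B=G_\eta(v_J)+O(\eta^{q-1})$. Substituting in (14) gives, for a constant $M$ and all large $m$, uniformly in $x$,

$$\|w_{m+1}-x\|^2\le\|w_m-x\|^2-2\eta\big[(1-M\eta^2)G_\eta(w_{m+1})-G_\eta(x)\big]+O(\eta^{q+2}).\tag{15}$$

*Step 4: Two cases.* We use the distinction between fast and slow decay familiar from hierarchical minimization [12].

*Case 1: $\sum\eta_m^{q+1}<\infty$.* Fix $z\in U$ and take $x=x^{(m)}=(z,y_z(\eta_m))$ in (15). By Step 2, the squared distance increases by at most $O(\eta_m^{q+1})$. Also $\sum\|x^{(m+1)}-x^{(m)}\|<\infty$ and $x^{(m)}\to(z,0)$. Hence $\|w_m-(z,0)\|$ converges for every $z\in U$. Since $W\subset\{y=0\}$ and $U$ is open, $W$ is one point, a contradiction.

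*Case 2: $\sum\eta_m^{q+1}=\infty$.* Then $q<r$. By (12), $\eta^{-q}\Phi_\eta$ converges on $U$ to a finite convex function $\Phi$. The convergence is locally uniform by convexity. We have $\Phi(z_0)=0$ by (13), and $\Phi\not\equiv0$ by the choice of $q$.

Choose $z_1\in U$ and $c$ with $\inf\Phi<c<\Phi(z_1)$. Put

$$A=\{z\in U:\Phi(z)<c\},\qquad4\varepsilon=\rho(z_1,A)>0.$$

Let $\hat z_m$ be the $z$-component of $w_{m+1}$. We claim that, for large $m$,

$$\rho(\hat z_m,A)\ge\varepsilon\quad\Longrightarrow\quad\Phi_{\eta_m}(\hat z_m)>c\eta_m^q.\tag{16}$$

Otherwise a subsequence violating (16) tends to some $p\in\overline U\setminus\overline A$. Take $a\in A$ and a small $s>0$, so that $b=(1-s)p+sa$ lies in $U\setminus A$. Convexity at the points $(1-s)\hat z_m+sa$ and local uniform convergence give $\Phi(b)\le(1-s)c+s\Phi(a)<c$. This contradicts $b\notin A$.

Take a finite $\varepsilon$-dense subset $Z$ of $A$, and put $c_0=\max_Z\Phi<c$. Let $\Pi_m$ be the convex hull of the points $(z,y_z(\eta_m))$, $z\in Z$. Then $G_{\eta_m}\le(c_0+o(1))\eta_m^q$ on $\Pi_m$. The Hausdorff distance between $\Pi_m$ and $\Pi_{m+1}$ is $O(|\eta_{m+1}-\eta_m|)$.

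Put $d_m=\rho(w_m,\Pi_m)$. If $m$ is large and $d_{m+1}\ge3\varepsilon$, then $\rho(\hat z_m,A)\ge\varepsilon$. So (16), and (15) at the point of $\Pi_m$ nearest to $w_m$, give

$$d_{m+1}^2\le d_m^2-(c-c_0)\eta_m^{q+1}+O(|\eta_{m+1}-\eta_m|).$$

The negative terms have divergent sum and the last terms are summable. Hence $\limsup d_m\le3\varepsilon$. Thus $W$ lies within $3\varepsilon$ of the convex set $A\times\{0\}$, and so does its convex hull. This contradicts $\rho(z_1,A)=4\varepsilon$.

Codimension zero is excluded by Theorem 1, so the proof is complete. ∎

### C. Proof of Theorem 3

Isometries and the scaling $E_j\mapsto s^2E_j(\cdot/s)$ preserve admissibility. We may therefore use coordinates $(z,y)$ in part 1) and $(z,u,y)$ in part 2), with scalar $u,y$, and regard $K$ as a subset of the ball $\|z\|\le1/4$ in the $z$-space.

Choose $\zeta_1,\zeta_2,\ldots\in K$ with limit set $K$ and $\|\zeta_{n+1}-\zeta_n\|\to0$. To do so, concatenate for $i=1,2,\ldots$ finite closed chains through a common base point that are $1/i$-dense in $K$ and have steps at most $1/i$. Put $\zeta_0=0$. Two lemmas prepare the construction.

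*Lemma 3:* Let $T_1<T_2<\cdots$ and $I_n=\{t:2T_n\le t<2T_{n+1}\}$. Suppose that, for large $t$,

$$z^{t+1}=z^t+\sum_{i\ge0}\mu_{t,i}(\zeta_i-z^t),\qquad\mu_{t,i}\ge0,\quad\mu_t:=\sum_i\mu_{t,i}\le1,\tag{17}$$

with $\mu_{t,0}=0$ whenever $\|z^t\|\le1/2$. Suppose also that

$$\Lambda_n:=\sum_{t\in I_n}\mu_t\to\infty,\qquad\tau_n:=\sum_{t\in I_n}\ \sum_{i\notin\{0,n,n+1\}}\mu_{t,i}\to0.$$

Then $\max_{t\in I_n}\|z^t-\zeta_n\|\to0$.

*Proof:* We have $\|z^{t+1}\|-1/4\le(1-\mu_t)(\|z^t\|-1/4)$. So eventually $\|z^t\|\le1/2$ and $\mu_{t,0}=0$. With $h_n=\|\zeta_{n+1}-\zeta_n\|$ and $t\in I_n$, it follows that

$$\|z^{t+1}-\zeta_n\|-h_n\le(1-\mu_t)\big(\|z^t-\zeta_n\|-h_n\big)+\sum_{i\notin\{0,n,n+1\}}\mu_{t,i}.$$

Hence the distance to $\zeta_{n+1}$ at the start of $I_{n+1}$ is at most $2h_n+e^{-\Lambda_n}+\tau_n$, which tends to zero. Within $I_n$, the distance to $\zeta_n$ exceeds its initial value by at most $h_n+\tau_n$. ∎

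*Lemma 4:* Let $F$ be convex and of class $r$ on $\|w\|<2$, with $0\le F\le M$. Then $F$ agrees on the unit ball with a coercive convex function of class $r$ on $R^N$ that has bounded gradient.

*Proof:* Put $Q(w)=4(M+1)(\sqrt{1+\|w\|^2}-\sqrt3)$. Let $\chi$ be smooth and convex with $\chi(s)=|s|$ for $|s|\ge1$. The function $(s+t+\chi(s-t))/2$ is convex and nondecreasing in each variable. So $(F+Q+\chi(F-Q))/2$ is convex. It equals $F$ for $\|w\|\le1$ and $Q$ for $\sqrt3\le\|w\|<2$. Extend it by $Q$. ∎

Fix a $C^\infty$ convex function $\varphi$ that vanishes exactly on $(-\infty,0]$ and has $\varphi'=1$ on $[1,\infty)$. Put $\theta_k=4^{-k}$ and

$$P(z)=\varphi\big(\|z\|^2-\tfrac14\big),\qquad R_{k,n}(z,s)=\theta_k\,\varphi\Big(\frac{s}{\theta_k}+\frac{\|z-\zeta_n\|^2}{8}-2\Big).$$

The functions $R_{k,n}$ play the role of the alternating facets in [7]. They are convex and nondecreasing in $s$. For $\|z\|<2$ they vanish when $s\le\theta_k$, satisfy $\partial_sR_{k,n}=1$ when $s\ge3\theta_k$, and obey

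$$(s-3\theta_k)_+\le R_{k,n}\le s_+,\qquad0\le\partial_sR_{k,n}\le1,\qquad\nabla_zR_{k,n}=\frac{\theta_k}{4}\,\partial_sR_{k,n}\,(z-\zeta_n).\tag{18}$$

In each part we define $F$ on $\|w\|<2$, extend it by Lemma 4, and set

$$E_0=F+y,\qquad E_1=F-y.$$

In both parts $E^*=0$, and $\Omega^*$ is the ball $\|z\|\le1/2$ in the $z$-space. By (8), every admissible run eventually lies in the open unit ball and has $\eta_m\le1$, and $\nabla F(w^t)\to0$. So for large $m$ the first step of cycle $m$ changes $y$ by at least $\eta_m/2$. Thus

$$\max\{|y^{2m}|,|y^{2m+1}|\}\ge\eta_m/4.\tag{19}$$

We shall choose $T_0=0$ and $T_n>nT_{n-1}$, and verify the hypotheses of Lemma 3. This gives $W=K$. It also gives the claim on averages, since at any time in $I_n$ all but a fraction $1/n$ of the earlier times lie in $I_{n-1}\cup I_n$.

*Proof of part 1):* Put $r_n=r$ if $r<\infty$, and $r_n=n+1$ otherwise. For integers $1=k_1<k_2<\cdots$, let

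$$F(z,y)=P(z)+\sum_{n\ge1}\ \sum_{k_n\le k<k_{n+1}}\theta_k^{r_n-1}R_{k,n}(z,|y|).$$

Each term is convex and $C^\infty$.

We first check smoothness. Let $r=l+\alpha$ be finite. The $k$th term vanishes for $|y|\le\theta_k$, and its derivatives of order at most $l$ are $O(\theta_k^\alpha)$. So the double sum is $C^l$, with $l$th derivatives $O(|y|^\alpha)$.

The derivatives of order $l+1$ of the $k$th term are $O(\theta_k^{\alpha-1})$ in the band $\theta_k<|y|<3\theta_k$, and $O(\theta_k^r)$ elsewhere. The bands are disjoint, so those of the sum are $O(|y|^{\alpha-1})$ for $y\ne0$. For two points at distance $s$, use the first bound if both have $|y|\le2s$. Otherwise $|y|\ge s$ on the segment joining them, and the second bound applies. Hence $F$ is of class $r$.

If $r=\infty$, then for each $l$ all but finitely many terms have $C^l$ norm $O(\theta_k)$. So $F$ is $C^\infty$.

Whatever the $k_n$ are, $F$ vanishes on $S=\{\|z\|\le1/2,\ y=0\}$, and

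$$F\ge P(z)+\sum_k\theta_k^{r_k-1}(|y|-3\theta_k)_+.$$

The right side is continuous and positive off $S$. So Lemma 2 supplies times that do not depend on the choice of the sequence $\{k_n\}$.

Given $k_n$ and $T_{n-1}$, choose $T_n>nT_{n-1}$ such that every $n$-admissible run has $|y^t|\le\theta_{k_n}$ for $t\ge2T_n$, and

$$\sum_{T_{n-1}\le m<T_n}\Big(\frac{\delta_m}{48n}\Big)^{r_n+1}\ge n.\tag{20}$$

This is possible by $(D_r)$. Then choose $k_{n+1}>k_n$ with $T_n\theta_{k_{n+1}}\le1/n$.

Fix an admissible run and let $n$ be large. By (18), each step of a late cycle $m$ has the form (17), with

$$\mu_{t,0}=2\eta_m\varphi'\big(\|z^t\|^2-\tfrac14\big),\qquad\mu_{t,i}=\frac{\eta_m}{4}\sum_{k_i\le k<k_{i+1}}\theta_k^{r_i}\,\partial_sR_{k,i}(z^t,|y^t|).$$

On $I_n$, the weights with $1\le i<n$ vanish. Those with $i\ge n+2$ have total at most $T_{n+1}\theta_{k_{n+2}}\le1/(n+1)$. Thus $\tau_n\to0$.

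For a cycle $m$ in this block, take $k$ with $\eta_m/48<\theta_k\le\eta_m/12$. By (19), $|y|\ge3\theta_k$ at one of its two steps. If $k<k_{n+2}$, that step has $\mu_t\ge(\eta_m/48)^{r_{n+1}+1}$. If $k\ge k_{n+2}$, this last quantity is at most $\theta_{k_{n+2}}$. So (5) and (20) give

$$\Lambda_n\ge\sum_{T_n\le m<T_{n+1}}\Big(\frac{\eta_m}{48}\Big)^{r_{n+1}+1}-T_{n+1}\theta_{k_{n+2}}\ge n.$$

Lemma 3 applies. ∎

*Proof of part 2):* Let

$$F(z,u,y)=P(z)+\varphi(-u)+\frac{y^2}{3+u}+\sum_{n\ge1}c_nR_{n,n}(z,u).$$

All terms are convex on $\|w\|<2$. The third term converts the oscillation (19) into a force that increases $u$. The terms of the series resist this force and, in doing so, move $z$.

We require $0<c_{n+1}\le c_n/2$, and take each $c_n$ so small that $c_nR_{n,n}$ has $C^n$ norm at most $2^{-n}$. Then $F$ is $C^\infty$.

Suppose that $c_1,\ldots,c_n$ and $T_{n-1}$ are chosen. Let $F_n$ be $F$ with the series stopped at $n$. Its zero set $S_n$ is compact, convex, and contained in $\{\|z\|\le1/2,\ 0\le u\le2\theta_n,\ y=0\}$. Obtain $\gamma$ and $T$ from Lemma 2 with this $n$ and

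$$\varepsilon=\theta_n/21,\qquad a=\min\{2F_n(w):\rho(w,S_n)=\varepsilon\}>0.$$

Using $(D_2)$, choose $T_n>\max\{T,nT_{n-1}\}$ with

$$\theta_n\sum_{T_{n-1}\le m<T_n}\delta_m^3\ge n.\tag{21}$$

Then require also $c_{n+1}\le\min\{\gamma/2,1/(nT_n)\}$.

For the final problem, $E\ge2F_n$ on the unit ball, and $E\le2c_{n+1}\le\gamma$ on $S_n$ by (18). So Lemma 2 gives $u^t\le3\theta_n<\theta_{n-1}$ for $t\ge2T_n$ along every $n$-admissible run.

Fix an admissible run and let $n$ be large. For $i\ge1$ and $t$ in cycle $m$, put $\nu_{t,i}=\eta_mc_i\,\partial_sR_{i,i}(z^t,u^t)$. Then (17) holds with $\mu_{t,i}=\theta_i\nu_{t,i}/4$ and with $\mu_{t,0}$ as before. On $I_n$ we have $\nu_{t,i}=0$ for $i<n$, and

$$\sum_{t\in I_n}\sum_{i\ge n+2}\nu_{t,i}\le4T_{n+1}c_{n+2}\le\frac4{n+1}.$$

Thus $\tau_n\to0$. The update of $u$ satisfies

$$u^{t+1}\ge u^t+\frac{\eta_m(y^t)^2}{16}-\sum_{i\ge1}\nu_{t,i}.$$

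Sum this over $I_n$, using (19) and $|u^t|\le1$. Keeping only the indices $n$ and $n+1$, we obtain

$$\Lambda_n\ge\frac{\theta_{n+1}}4\Big(\frac1{256}\sum_{T_n\le m<T_{n+1}}\eta_m^3-4\Big).$$

This tends to infinity by (21), since $\eta_m/\delta_m$ is bounded away from zero. Lemma 3 applies. ∎

### D. Proof of Theorem 4

A problem of class $r$ is also of class $s$ for $1<s\le r$. Sufficiency follows from part 1) of Theorem 3 if $\operatorname{codim}K=1$ or $r\le2$, and from part 2) otherwise.

For necessity, Theorem 1 gives $\operatorname{codim}K\ge1$ and $(D_{\min\{r,2\}})$. It remains to consider a nonincreasing rate with $r>2$ and $\operatorname{codim}K=1$. If $(D_r)$ fails, then $\sum\eta_m^{s+1}<\infty$ for some finite $s\in[2,r]$. Theorem 2 then excludes $W=K$. ∎

## V. Illustrative Example

We show that the gains allowed in (2) can destroy the planar convergence given by Theorem 2. Let $\delta_m=(m+1)^{-\kappa}$ with $0<\kappa\le1/3$. On $R^2$ put

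$$\ell_0=3+\tfrac{21}{20}z,\qquad\ell_1=3-z,\qquad F_j=P(z)+\frac{y^2}{2\ell_j}.$$

Extend the $F_j$ by Lemma 4, and set $E_0=F_0+y$ and $E_1=F_1-y$. This problem is of class $\infty$, and $\Omega^*=[-1/2,1/2]\times\{0\}$.

### A. Steering the Weights

Put $h_m=\delta_m/(2C_E^2)$ and $\eta_m=b_mh_m$ with $b_m\in\{1,2\}$. Every such run is admissible, so (8) holds. Write $w_m=(z_m,h_mY_m)$ and $a_j=1/\ell_j(z_m)$. Since $h_m/h_{m+1}=1+o(h_m)$, one cycle gives $z_{m+1}-z_m=o(h_m)$ and

$$Y_{m+1}=Y_m-\eta_m\big[(a_0+a_1)Y_m-a_1b_m+o(1+|Y_m|)\big].\tag{22}$$

Thus $Y_m$ is bounded.

Suppose that $b_m$ eventually repeats the pair $(1,1)$ or the pair $(1,2)$. Let $\bar b$ and $v$ be the mean and variance of the pair, with weights proportional to its entries. Then $(\bar b,v)$ is $(1,0)$ or $(5/3,2/9)$, respectively. Applying (22) over two cycles shows that $Y_m-a_1\bar b/(a_0+a_1)\to0$.

Apart from the contribution of $P$, one cycle changes $z$ by

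$$\tfrac12h_m^3b_m\big[\tfrac{21}{20}a_0^2Y_m^2-a_1^2(Y_m-b_m)^2+o(1)\big].$$

Hence two cycles change it by

$$\tfrac12h_m^3(b_m+b_{m+1})\Big[\frac{\bar b^2}{20(\ell_0+\ell_1)^2}-\frac{v}{\ell_1^2}+o(1)\Big].$$

The bracket is eventually bounded below by a positive constant for $(1,1)$. It is eventually bounded above by a negative constant for $(1,2)$, because $5/36<2/9$. The term $P$ acts only when $|z|>1/2$ and points inward, and $\sum h_m^3=\infty$.

So, after any finite history, the first pattern eventually gives $z_m>1/4$, and the second eventually gives $z_m<-1/4$. Switching patterns at these times produces a nonconvergent run.

### B. Realization by the Dynamic Rate

One cycle equals a gradient step on $E$ up to $O(\eta_m^2)$. By convexity and (8), $\|\nabla E(w_m)\|\ge e_m$ for large $m$. Therefore

$$e_{m+1}\le e_m-\tfrac12h_me_m^2+O(h_m^3).$$

Since $h_m/h_{m+1}=1+o(h_m^2)$, the ratio $\xi_m=e_m/h_m$ satisfies

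$$\xi_{m+1}\le\big(1+o(h_m^2)\big)\big(\xi_m-\tfrac12h_m^2\xi_m^2+O(h_m^2)\big),$$

and so is bounded. The numbers $\beta_m=C_E^2\eta_m/(E(w_m)-E_m^{lev})$ thus lie in $[\underline\beta,1]$ for some $\underline\beta>0$. The nonconvergent run is therefore a run of (1)–(3).

Table I combines this example with Theorem 4.

**TABLE I.** Exact condition for convergence of all runs on all problems of class $r$, for $\delta_m=(m+1)^{-\kappa}$, $0<\kappa\le1$

| Dimension | Diminishing rate | Dynamic rate |
|---|---|---|
| $N=1$ | always | always |
| $N=2$ | $\kappa>1/(r+1)$ | $\kappa>1/(\min\{r,2\}+1)$ |
| $N\ge3$ | $\kappa>1/(\min\{r,2\}+1)$ | $\kappa>1/(\min\{r,2\}+1)$ |

## VI. Conclusion

For convex online BP training with a nonincreasing learning rate, the possible limit sets have been determined in every dimension and for every smoothness order $r>1$. A continuum with more than one point is restricted only through its codimension. For the dynamic rate in dimension at least three, the countability assumption of [1] is redundant for all problems of class $r$ exactly when $\sum\delta_m^{\min\{r,2\}+1}<\infty$.

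Two cases are not classified here. One is that of merely continuous gradients. The other is that of codimension-one limit sets under the dynamic rate when $r>2$, $(D_2)$ holds, and $(D_r)$ fails.

## References

[1] R. Zhang, Z.-B. Xu, G.-B. Huang, and D. Wang, "Global convergence of online BP training with dynamic learning rate," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 23, no. 2, pp. 330–341, 2012.

[2] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM J. Optim.*, vol. 12, no. 1, pp. 109–138, 2001.

[3] D. P. Bertsekas, "Incremental gradient, subgradient, and proximal methods for convex optimization: A survey," arXiv:1507.01030.

[4] Z.-B. Xu, R. Zhang, and W.-F. Jing, "When does online BP training converge?" *IEEE Trans. Neural Netw.*, vol. 20, no. 10, pp. 1529–1539, 2009.

[5] X. Li, A. Milzarek, and J. Qiu, "Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality," *SIAM J. Optim.*, vol. 33, no. 2, 2023.

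[6] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," in *Proc. NeurIPS*, 2020, arXiv:2006.05988.

[7] R. Cominetti, V. Roshchina, and A. Williamson, "A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections," arXiv:1801.03216.

[8] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999.

[9] R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," arXiv:2007.11699.

[10] W. Kong, "A mini-batch counterexample to last-iterate convergence in definable optimization," arXiv:2608.19074.

[11] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin: Springer, 1998.

[12] A. Cabot, "Proximal point algorithm controlled by a slowly vanishing term: Applications to hierarchical minimization," *SIAM J. Optim.*, vol. 15, no. 2, pp. 555–572, 2005.
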